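# Dimension versus Rank in Iteration Lower Bounds for Linear Programming over Semidefinite Cones

Claude

*Autonomous unpublished manuscript*

**Abstract** The standard iteration bounds for interior-point methods over a symmetric cone depend on the rank $r$ of the cone and not on its dimension. We show that over semidefinite cones the dimension, of order $r^2$, takes over at high accuracy. We construct problems with data in $\{0,\pm1,1/16\}$ and a unique, strictly complementary solution on which the duality gap decreases at best linearly for the first $2^{\Omega(r^2)}$ digits. This holds for every method that follows segments of a wide neighbourhood or takes Ai–Zhang steps in it, with feasible iterates or with residuals that shrink proportionally and at least as fast as the gap. We also prove a matching upper bound: for strictly feasible, strictly complementary problems with data of bounded size, the worst-case number of segments needed to reach an optimal solution is $2^{\Theta(r^2)}$. The construction packs $\Omega(r^2)$ successive squarings into one matrix inequality of order $r$. It yields strictly feasible matrix inequalities with bounded integer coefficients whose solutions all have norm $2^{2^{\Omega(r^2)}}$. This is optimal, and Khachiyan's example gives only $2^{2^{\Omega(r)}}$. Finally, even problems solved by one straight step in a small neighbourhood cannot be solved to $\mathcal O(r^2\log r)$ digits with polynomial work in parallel time $\mathcal O(r^\varphi)$, $\varphi<2$, unless all Boolean circuits admit a polynomial parallel speed-up.

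**Keywords** symmetric cone; semidefinite programming; interior-point methods; wide neighbourhood; lower bounds

**2000 MR Subject Classification** 90C51; 90C22; 90C60; 68Q17

## 1 Introduction

Nesterov and Todd [22] carried primal-dual interior-point methods (IPMs) from linear programming (LP) to symmetric cones, and [15,26] rebuilt the analysis on Euclidean Jordan algebras. Ai and Zhang [1] then found a wide neighbourhood in which the short-step iteration bound still holds. Their method was extended to semidefinite programming (SDP) in [16], and to infeasible starting points over symmetric cones in [18] and by Liu, Shang and Han [17]. With the Nesterov–Todd direction, the bound of [17] is $\mathcal O(r^{1.5}\log\varepsilon^{-1})$ iterations, and $\mathcal O(\sqrt r\log\varepsilon^{-1})$ from a feasible point. One rule runs through this literature: a bound for LP stays true when the number of variables is replaced by the rank $r$ of the algebra. The dimension $n$, which is of order $r^2$ in SDP, does not appear.

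LP also has a theory in which $\varepsilon$ plays no role. An IPM can terminate exactly after polynomially many iterations [29]. The number of segments needed to traverse a wide neighbourhood, called the straight-line complexity, can be $2^{\Omega(r)}$ when the coefficients are huge [2]. Algorithms match it up to a polynomial factor [3], and up to a constant factor in the small neighbourhood [11]. The analysis in [17] leaves termination aside. For SDP, suitable methods eventually converge superlinearly under strict complementarity [19] (see [20] for recent work on superlinear methods), but the onset of that phase depends on the instance. Is it still governed by the rank?

The known tools leave a gap between $r$ and $r^2$ here. Upper bounds come from real algebraic geometry. Porkolab and Khachiyan [24] proved that a feasible system of order $r$ with $m$ constraints and $\ell$-bit data has a solution whose norm has logarithm at most $\ell r^{\mathcal O(\min\{m,r^2\})}$; see also [13]. Lower bounds come from constructions that spend at least one unit of rank on each operation. This is true of Khachiyan's chain $y_{t+1}\ge y_t^2$ and its relatives [23,24], and of the simulations of Boolean and arithmetic circuits in [12,28]. The algebraic degree of SDP can be $2^{\Omega(r^2)}$ [14], but a large degree does not by itself make a solution large or a method slow.

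We show that the dimension is the right parameter. Our results concern semidefinite cones.

1. There is an SDP of rank $r$, with data in $\{0,\pm1,1/16\}$ and a unique, strictly complementary solution, on which reducing the normalized gap from $1$ to $\varepsilon$ takes at least
$$\frac{\min\{\log\varepsilon^{-1},\ 2^{(\lfloor r/4\rfloor-1)^2}\}}{6\log(20r\rho/\gamma)}$$
steps (Theorem 5.1). Here $\gamma$ is the parameter of the wide neighbourhood and $\rho$ is the scale of the starting point. The steps may be arbitrary segments in the neighbourhood or the Newton steps of [17]. Infeasible iterates are allowed under the residual conditions of [17].

2. Every strictly feasible, strictly complementary SDP with data of size $\ell$ has straight-line complexity at most $\ell\,2^{\mathcal O(n)}$ for $\gamma\le1/2$ (Theorem 5.2). For data of bounded size and fixed $\gamma$, the worst case is therefore $2^{\Theta(r^2)}$.

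3. The smallest solution of a feasible linear matrix inequality of order $r$ with bounded integer coefficients has norm $2^{2^{\Theta(r^2)}}$ in the worst case (Theorem 5.3). Thus the exponent $r^2$ in the bound of [24] is needed.

4. Consider SDPs for which a single segment in a small neighbourhood joins the starting point to the optimum. Solving them to high accuracy is P-hard. Unless every Boolean circuit admits a polynomial parallel speed-up, they cannot be solved with polynomial work in parallel time $\mathcal O(r^\varphi(\log\varepsilon^{-1})^\psi)$ with $\varphi+2\psi<2$ (Theorem 5.4). Algorithms restricted to arithmetic and comparisons, with at most $2^r$ operations per round, need $r^{1-o(1)}$ rounds unconditionally (Theorem 5.5).

The lower bounds rest on one construction, whose combinatorial part comes from fast matrix multiplication. Strassen [27] showed that a product of $k\times k$ matrices degenerates to $\Omega(k^2)$ independent scalar products. Progression-free sets remove the cross terms exactly, as in [9]. We make a convex program feed such products into one another in sequence. The relaxation that we use is of the type studied in [5], and the exactness of relaxations with small multipliers is the principle behind [7].

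Section 2 fixes the algebraic notation and quotes two tools. Section 3 describes the problems, the neighbourhoods and the permitted steps. Section 4 gives the construction. Section 5 proves the technical lemmas and then the theorems, and Section 6 summarizes the bounds.

## 2 Jordan Algebras of Matrices and Semidefinite Cones

Let $\mathcal S^h$ be the space of real symmetric matrices of order $h$. Throughout, $\mathcal J$ is a product of such spaces, viewed as a space of block-diagonal matrices. Its rank $r$ is the sum of the orders of the blocks, and its dimension is $n\le r(r+1)/2$. The Jordan product is $x\circ s=(xs+sx)/2$, the quadratic representation is $Q_xs=xsx$, and $e$ is the identity. The cone of squares $\mathcal K$ consists of the positive semidefinite elements, and $\langle x,s\rangle=\operatorname{tr}(xs)$. We write $x=x^++x^-$ for the splitting by the signs of the eigenvalues, so that $x^-\preceq0$. Logarithms are to base $2$.

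**Lemma 2.1.** *Let $x,s\succ0$, and let $\lambda_1,\dots,\lambda_r$ be the eigenvalues of $Q_{x^{1/2}}s$. They are unchanged when $(x,s)$ is replaced by $(Q_px,Q_{p^{-1}}s)$ with $p\succ0$. Moreover, $\sum_i(\lambda_i-t)^2\le\|xs-te\|_F^2$ for every real $t$.*

*Proof.* The matrices $Q_{x^{1/2}}s$, $xs$ and $(Q_px)(Q_{p^{-1}}s)$ are similar. The inequality is Schur's inequality for the eigenvalues of $xs-te$. □

The next statement combines quantifier elimination with Cauchy's bound on the roots of an integer polynomial.

**Theorem 2.1** ([4, Theorem 14.16]). *Let $F(X_1,\dots,X_h,t)$ be a polynomial of degree at most $6$ with integer coefficients of at most $\ell$ bits. The set of real $t$ for which $F(\cdot,t)$ has a real zero is described by sign conditions on polynomials in $t$ with integer coefficients of at most $H=\ell\,2^{\mathcal O(h)}$ bits. Hence each of the intervals $(0,2^{-H-1})$ and $(2^{H+1},\infty)$ is contained in this set or disjoint from it.*

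A set of integers is *progression-free* if it contains no three distinct terms in arithmetic progression.

**Theorem 2.2** ([6]). *For every $K\ge2$, the set $\{0,\dots,K-1\}$ has a progression-free subset with at least $K\,2^{-\mathcal O(\sqrt{\log K})}$ elements.*

Behrend's set consists of the integers whose digits, in a suitable base, are small and have a prescribed sum of squares. It can therefore be listed in space $\mathcal O(\log K)$.

## 3 $\mathcal K$-LP Problems and Wide-Neighbourhood Steps

We study the pair

$$\text{(P)}\quad\min\{\langle c,x\rangle: Ax=b,\ x\in\mathcal K\},\qquad\text{(D)}\quad\max\{\langle b,y\rangle: A^*y+s=c,\ s\in\mathcal K\}.$$

The map $A:\mathcal J\to\mathbb R^m$ is surjective, and both problems are strictly feasible. The data have *size* $\ell$ if they are fractions with a common denominator, and the denominator and all numerators are at most $2^\ell$ in absolute value. The pair is *strictly complementary* if $x^*+s^*\succ0$ for some optimal solution.

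The normalized gap of a point is $\mu=\langle x,s\rangle/r$. For each $\mu>0$ there is exactly one feasible point with $x\circ s=\mu e$. It is called the *central point*, and it satisfies $xs=\mu e$. Among the points with $x,s\succ0$, define

$$\mathcal N_\infty^-(1-\gamma)=\{\lambda_{\min}(Q_{x^{1/2}}s)\ge\gamma\mu\},\qquad\mathcal N_F(\theta)=\{\|Q_{x^{1/2}}s-\mu e\|_F\le\theta\mu\},$$

where $\gamma,\theta\in(0,1)$. The neighbourhood of [17] satisfies

$$\mathcal N_\infty^-(1-\tau_1)\subseteq\mathcal N(\tau_1,\tau_2,\eta)\subseteq\mathcal N_\infty^-(1-\tau_2),\tag{1}$$

so it is enough to work with $\mathcal N_\infty^-$. We say that a segment *lies in* a neighbourhood if all of its points, except possibly the last, belong to that neighbourhood.

Fix $\rho\ge1$, put $x^0=s^0=\rho e$, and let $y^0$ be arbitrary. A point $(x,y,s)$ with $x,s\in\mathcal K$ is *admissible* if, for some $\nu$,

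$$Ax-b=\nu(Ax^0-b),\qquad A^*y+s-c=\nu(A^*y^0+s^0-c),\qquad0\le\nu\rho^2\le\mu\le\rho^2.\tag{2}$$

The iterates of the infeasible algorithm in [17] satisfy (2). So does every feasible point with $\mu\le\rho^2$, with $\nu=0$.

A *$\gamma$-step* goes from an admissible point $(x,y,s)\in\mathcal N_\infty^-(1-\gamma)$ to an admissible point $(x',y',s')$, and is of one of two types.

(a) The segment between the two points lies in $\mathcal N_\infty^-(1-\gamma)$. Its direction is arbitrary.

(b) For some $p\in\operatorname{int}\mathcal K$, $\tau\ge0$ and $\alpha_1,\alpha_2\in[0,1]$,
$$Q_p(x'-x)\circ\tilde s+\tilde x\circ Q_{p^{-1}}(s'-s)=\alpha_1(\tau\mu e-\tilde x\circ\tilde s)^-+\alpha_2(\tau\mu e-\tilde x\circ\tilde s)^+,\tag{3}$$
where $\tilde x=Q_px$ and $\tilde s=Q_{p^{-1}}s$.

Type (b) covers the steps of [17] for every scaling and every choice of the two step sizes. With $\alpha_1=\alpha_2$ it covers ordinary damped Newton steps.

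Following [3], let $\mathrm{SLC}(\gamma)$ be the least number of segments in a polygonal path of feasible points that lies in $\mathcal N_\infty^-(1-\gamma)$ and joins the central point with $\mu=1$ to an optimal solution.

We call a problem *straight* if it is given with a feasible starting point, and the segment from that point to some optimal solution lies in $\mathcal N_F(1/r)$. An *$\varepsilon$-solution* is a vector $y$ such that $c-A^*y\succeq-\varepsilon e$ and $\langle b,y\rangle$ is at least the optimal value minus $\varepsilon$.

## 4 Quadratic Embedding and Problem Framework

Let $k\ge2$. We call the pairs $(i,j)\in\{1,\dots,k\}^2$ *cells*. An array $u\in\mathbb R^{k\times k}$ is extended by zero outside the cells, and $\|u\|$ is its Euclidean norm. Define a matrix $U(u)$ of size $2k\times2k$ by

$$U(u)_{i,l}=u_{i,l-i},\qquad U(u)_{k+j,l}=u_{l-j,j}\qquad(1\le i,j\le k,\ 1\le l\le2k).$$

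Each entry of $u$ occurs once in the upper half and once in the lower half, so $\langle U(u),U(h)\rangle=2\langle u,h\rangle$.

For $Z\in\mathcal S^{2k}$, let $v(Z)$ be its upper right $k\times k$ block. Put $q(u)=v(U(u)U(u)^T)$, that is,

$$q_{ij}(u)=u_{ij}^2+\sum_{d\ne0}u_{i,j+d}\,u_{i+d,j}.\tag{4}$$

The derivative of $q$ satisfies

$$q'(u)h=v\big(U(u)U(h)^T+U(h)U(u)^T\big),\qquad\|q'(u)h\|\le2\|u\|\,\|h\|.\tag{5}$$

Thus one matrix product contains all $k^2$ squares. There are two ways to control the cross terms.

**Lemma 4.1.** (i) *Number the cells $1,\dots,N=k^2$ so that $i-j$ is nondecreasing. Then $q_N(u)=u_N^2$ for every $u$. If $u\ge0$ entrywise and $t<N$, then*
$$u_t^2\le q_t(u)\le u_t^2+\Big(\max_{t'>t}u_{t'}\Big)\sum_{t'=1}^Nu_{t'}.$$

(ii) *Let $\Lambda$ be progression-free, and let $u$ vanish at every cell with $i-j\notin\Lambda$. Then $q_{ij}(u)=u_{ij}^2$ whenever $i-j\in\Lambda$.*

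*Proof.* The pairs $(i,j+d)$, $(i,j)$ and $(i+d,j)$ have differences $i-j-d$, $i-j$ and $i-j+d$. These form a progression, which proves (ii). They also show that each nonzero cross term in (4) has one factor from a later cell and one from an earlier cell. The earlier cells are distinct for distinct $d$, which proves (i). □

We now connect the outputs $v(Z)$ to the inputs $u$.

**Problem 4.1.** *Given $a\in\mathbb R^{k\times k}$ and a linear map $M$ on $\mathbb R^{k\times k}$, minimize $\operatorname{tr}Z$ over $Z\in\mathcal S^{2k}$ subject to*

$$S(Z):=\begin{pmatrix}Z&U(a+Mv(Z))\\U(a+Mv(Z))^T&I\end{pmatrix}\succeq0.$$

This has the form (D) over $\mathcal S^{4k}$. The vector $y$ lists the entries of $Z$ on and above the diagonal, $c=S(0)$, and $\langle b,y\rangle=-\operatorname{tr}Z$. The primal equations are

$$\langle x,S(Z)-S(0)\rangle=\operatorname{tr}Z\qquad\text{for all }Z\in\mathcal S^{2k}.\tag{6}$$

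They hold for $x=e$. Also $\|S(I)-e\|_F=2\|a\|$, so $(e,S(I))$ is strictly feasible when $\|a\|<1/2$.

**Proposition 4.1.** *Let $\|a\|\le1/8$. Suppose that $u,Y\in\mathbb R^{k\times k}$ satisfy $\|u\|\le1/8$, $\|Y\|\le1/2$ and*

$$u=a+Mq(u),\tag{7}$$

$$Y=M^T\big(2u+q'(u)^TY\big).\tag{8}$$

*Put $U=U(u)$ and*

$$B=(I\ \ -U),\qquad W=\begin{pmatrix}I&Y\\Y^T&I\end{pmatrix},\qquad x^*=B^TWB,\qquad Z^*=UU^T,\qquad s^*=S(Z^*).$$

(i) *The pair $(x^*,s^*)$ is optimal and strictly complementary, and $x^*+s^*\preceq2e$.*

(ii) *Let $s\in\mathcal S^{4k}$ be positive semidefinite, with diagonal blocks $s_{11}$ and $\kappa I$, and let $\langle x^*,s\rangle\le g$. Then*
$$\operatorname{tr}(BsB^T)\le2g,\qquad\|s_{11}-\kappa Z^*\|_F\le2g+\sqrt{\kappa g}.$$

(iii) *If $Y$ is the only solution of the linear equation (8), then the optimal pair is unique.*

*Proof.* (i) By (7), we have $s^*=(U^T\ \ I)^T(U^T\ \ I)$. Hence $s^*$ is positive semidefinite of rank $2k$, and $Bs^*=0$. Since $\frac12I\preceq W\preceq\frac32I$, the matrix $x^*$ is positive semidefinite of rank $2k$, and $x^*s^*=0$.

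Let $Z\in\mathcal S^{2k}$ and $h=Mv(Z)$. By (5),

$$\begin{aligned}\langle x^*,S(Z)-S(0)\rangle&=\langle W,\ Z-U(h)U^T-UU(h)^T\rangle\\&=\operatorname{tr}Z+2\langle Y,v(Z)\rangle-4\langle u,h\rangle-2\langle Y,q'(u)h\rangle\\&=\operatorname{tr}Z+2\big\langle Y-M^T(2u+q'(u)^TY),\ v(Z)\big\rangle.\end{aligned}\tag{9}$$

So (8) gives (6), and the pair is optimal and strictly complementary. From $\|U\|_2^2\le1/32$ we get $x^*\preceq2e$ and $s^*\preceq2e$. Their ranges are orthogonal, so the same bound holds for their sum.

(ii) Put $E=BsB^T$ and $F=s_{12}-\kappa U$, where $s_{12}$ is the upper right block of $s$. Then $\operatorname{tr}E\le2\langle W,E\rangle\le2g$. The matrix $\begin{pmatrix}E&F\\F^T&\kappa I\end{pmatrix}$ is congruent to $s$. Hence $FF^T\preceq\kappa E$ and $\|F\|_F^2\le2\kappa g$. The second estimate follows from $\|U\|_2^2\le1/32$ and the identity
$$s_{11}-\kappa UU^T=E+FU^T+UF^T.$$

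(iii) Part (ii) with $g=0$ and $\kappa=1$ shows that $Z^*$ is the only dual solution. Every primal solution annihilates $s^*$, so it equals $B^TW'B$ for a symmetric matrix $W'$. Taking $v(Z)=0$ in (6) shows that both diagonal blocks of $W'$ are $I$. By (9), its upper right block solves (8). □

**Proposition 4.2.** *In Proposition 4.1, suppose that $\|a\|,\|u\|,\|Y\|\le\theta\le1/100$. Then the segment from $(e,S(I))$ to $(x^*,s^*)$ lies in $\mathcal N_F(15\theta)$.*

*Proof.* Estimating block by block gives

$$\|x^*-\operatorname{diag}(I,0)\|_F\le\sqrt2\,\theta+3\theta+3\theta^2\le6\theta,\qquad\|s^*-\operatorname{diag}(0,I)\|_F\le2\theta+2\theta^2\le3\theta.$$

Therefore
$$\|x^*S(I)+s^*-e\|_F\le\|x^*\|_2\|S(I)-e\|_F+\|x^*+s^*-e\|_F\le13\theta.$$

For $0<t\le1$, let $x=te+(1-t)x^*$ and $s=tS(I)+(1-t)s^*$. Since $x^*s^*=0$,
$$xs=t\big[tS(I)+(1-t)(x^*S(I)+s^*)\big].$$

Thus $\|xs-te\|_F\le13\theta t$. By Lemma 2.1, the eigenvalues of $Q_{x^{1/2}}s$ satisfy $\sum_i(\lambda_i-t)^2\le(13\theta t)^2$. Their mean is $\mu$. Hence $\mu\ge(1-13\theta)t$, and $\sum_i(\lambda_i-\mu)^2\le(13\theta t)^2\le(15\theta\mu)^2$. □

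## 5 Analysis of the Lower Bounds

We first use the framework to perform $k^2$ successive squarings, and then to run a general arithmetic program. The theorems follow in Subsections 5.2–5.4.

### 5.1 Technical Lemmas

Number the cells as in Lemma 4.1(i), with $N=k^2$, and set

$$a_1=\tfrac1{16},\qquad(Mv)_1=0,\qquad a_{t+1}=0,\qquad(Mv)_{t+1}=v_t\qquad(1\le t<N).\tag{10}$$

**Lemma 5.1.** *For the data (10), all hypotheses of Proposition 4.1 hold, including that of part (iii). The number $\delta:=v_N(Z^*)=u_N^2$ satisfies*
$$0<\delta\le\tfrac12\,8^{-2^N}.$$

*Proof.* Let $\beta_t=\frac12\,8^{-2^{t-1}}$. Then $\beta_1=1/16$, $\beta_{t+1}=2\beta_t^2$ and $\sum_t\beta_t\le1/14$. If $0\le u_t\le\beta_t$ for all $t$, Lemma 4.1(i) gives
$$0\le q_t(u)\le\beta_t^2+\beta_{t+1}/14\le\beta_{t+1}.$$

So $u\mapsto a+Mq(u)$ maps the box $\prod_t[0,\beta_t]$ into itself. Brouwer's theorem gives a solution $u$ of (7) in this box. All its entries are positive, because $u_1=1/16$ and $u_{t+1}\ge u_t^2$. Hence $0<\delta\le\beta_{N+1}$.

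We have $\|u\|\le1/14$, and $M$ has operator norm $1$. By (5), the operator $M^Tq'(u)^T$ has norm at most $1/7$. Thus (8) has exactly one solution, and $\|Y\|\le(1/7)/(6/7)=1/6$. □

The number $\delta$ is so far only an entry of the solution. We next make it an eigenvalue of the optimal slack. Let $r\ge12$ and $k=\lfloor r/4\rfloor-1$. With the data (10), consider

$$\begin{aligned}\min_{Z,\zeta,z}\quad&\operatorname{tr}Z+\zeta\\\text{s.t.}\quad&S(Z)\succeq0,\qquad\begin{pmatrix}\zeta&z\\z&1\end{pmatrix}\succeq0,\qquad z+v_N(Z)\ge0,\qquad1\ge0.\end{aligned}\tag{11}$$

The last constraint is included $r-4k-3\ge1$ times, so that the rank is $r$. All data belong to $\{0,\pm1,1/16\}$.

Write $\sigma$ and $\xi$ for the third blocks of $s$ and $x$, and $s_{\rm last}$ and $x_{\rm last}$ for their last blocks. These four quantities are scalars. Let the first two blocks of $x$ be $x^{(1)}$ and $\begin{pmatrix}\chi_1&\chi_2\\\chi_2&\chi_3\end{pmatrix}$. The primal equations are

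$$\chi_1=1,\qquad2\chi_2+\xi=0,\qquad\langle x^{(1)},S(Z)-S(0)\rangle+\xi v_N(Z)=\operatorname{tr}Z\quad\text{for all }Z.$$

**Lemma 5.2.** *Problem (11) and its primal are strictly feasible. They have a unique optimal pair $(x^*,s^*)$. It is strictly complementary, and $x^*+s^*\preceq2e$.*

*Proof.* A strictly feasible dual point is $Z=I$, $\zeta=1$, $z=1/2$. A strictly feasible primal point is obtained from $e$ by putting $-1/2$ at $\chi_2$ and at the two symmetric positions of $x^{(1)}$ that correspond to $v_N$.

For the optimal pair, take the first blocks from Proposition 4.1. Let the remaining blocks of $s^*$ be $\operatorname{diag}(0,1),\delta,1,\dots,1$, and let those of $x^*$ be $\operatorname{diag}(1,0),0,0,\dots,0$. This pair is feasible and complementary, and $0\prec x^*+s^*\preceq2e$.

Every dual solution is complementary to $x^*$, which forces $Z=Z^*$ and $\zeta=z=0$. Every primal solution is complementary to $s^*$, which fixes all its blocks except the first. In particular $\xi=0$, and Proposition 4.1(iii) then fixes the first block. □

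In the next two lemmas, $C=20r\rho$ and $\hat\mu=\max\{\mu,\delta^2\}$.

**Lemma 5.3.** *Every admissible point of (11) satisfies $\max\{\sigma,\xi\}\le C\sqrt{\hat\mu}$ and $1\le s_{\rm last}\le\rho$.*

*Proof.* Let $\bar x=(1-\nu)x^*+\nu\rho e$ and $\bar s=(1-\nu)s^*+\nu\rho e$. By (2), $x-\bar x\in\ker A$ and $s-\bar s\in\operatorname{Im}A^*$. These two vectors are orthogonal, so
$$\langle x,\bar s\rangle+\langle\bar x,s\rangle=r\mu+\langle\bar x,\bar s\rangle\le r\mu+2r\nu\rho+r\nu^2\rho^2\le4r\mu.$$

Since $\bar x\succeq x^*/2$ and $\bar s\succeq s^*/2$, we obtain
$$\langle x,s^*\rangle+\langle x^*,s\rangle\le g:=8r\mu.\tag{12}$$

Let $\zeta$, $z$ and $v_N$ now denote the corresponding entries of $s$, and put $\kappa=1-\nu+\nu\rho\in[1,\rho]$. A linear functional that vanishes on $\operatorname{Im}A^*$ has the same value at $s$ and at $\bar s$. Hence the lower right part of the first block of $s$ is $\kappa I$, the lower right entry of its second block is $\kappa$, and
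$$s_{\rm last}=\kappa,\qquad\sigma=z+v_N+\nu\rho.$$
Similarly, $Ax=A\bar x$ gives $\chi_1=\kappa$ and $\xi=-2\chi_2+\nu\rho$.

By (12), $\zeta\le g$ and $\chi_3\le g$. The two blocks of order $2$ are positive semidefinite, so $|z|,|\chi_2|\le\sqrt{\kappa g}$. Proposition 4.1(ii) gives $v_N\le\kappa\delta+2g+\sqrt{\kappa g}$. Finally, (2) and $r\ge12$ imply
$$\nu\rho\le\sqrt\mu,\qquad\sqrt{\kappa g}\le r\rho\sqrt\mu,\qquad2g\le16r\rho\sqrt\mu.$$

Thus $\sigma\le(18r\rho+\rho+1)\sqrt{\hat\mu}$ and $\xi\le(2r\rho+1)\sqrt\mu$. □

**Lemma 5.4.** *Every $\gamma$-step for (11) satisfies $\hat\mu'\ge(\gamma/C)^6\hat\mu$, where primes refer to the new point.*

*Proof.* We may assume that $\mu\ge\delta^2$, since otherwise $\hat\mu'\ge\delta^2=\hat\mu$.

Consider a step of type (b). In the third block of (3) the scaling cancels, and the right-hand side is at least $-\sigma\xi$. By Lemma 5.3,
$$\gamma\mu\le\sigma\xi\le\sigma\xi'+\xi\sigma'\le2C^2\sqrt{\mu\hat\mu'}.$$
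Hence $\hat\mu'\ge\gamma^2\mu/(4C^4)$, which is enough.

Consider a step of type (a), and put $t=\sqrt{\hat\mu'/\mu}>0$. We may assume that $t<1$. Take the point of the segment that has weight $t$ on the old point and weight $1-t$ on the new one, and mark its quantities by $(t)$. Lemma 5.3 gives
$$\sigma(t)\le2Ct\sqrt\mu,\qquad\xi(t)\le2Ct\sqrt\mu.$$

At the old point, $x_{\rm last}\ge\gamma\mu/s_{\rm last}\ge\gamma\mu/\rho$. Also $s_{\rm last}(t)\ge1$. Therefore
$$r\mu(t)\ge x_{\rm last}(t)\,s_{\rm last}(t)\ge t\gamma\mu/\rho.$$

The intermediate point belongs to the neighbourhood, so
$$4C^2t^2\mu\ge\sigma(t)\xi(t)\ge\gamma\mu(t)\ge\frac{t\gamma^2\mu}{r\rho}.$$
It follows that $t\ge\gamma^2/(4C^2r\rho)\ge(\gamma/C)^3$. □

The next lemma holds for every problem and serves the upper bound.

**Lemma 5.5.** *Let $(x,y,s)$ be the central point with gap $\mu$. The segment from it to $(x',y',s')$ lies in $\mathcal N_\infty^-(1/2)$ in each of the following cases.*

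(i) *The point $(x',y',s')$ is the central point with gap $\mu/2$.*

(ii) *The point $(x',y',s')$ is optimal and*
$$2\mu x'+2Q_xs'\succeq\mu x.\tag{13}$$

*If the problem is strictly complementary, then for every sufficiently small $\mu$ some optimal point satisfies (13).*

*Proof.* Scale by $p=x^{-1/2}$, so that $x=e$ and $s=\mu e$. In both cases $x's'=\mu'e$, so $x'$ and $s'$ can be diagonalized together. Let $x_i'$ and $s_i'$ be their eigenvalues. At parameter $t\in[0,1)$, the gap is $(1-t)\mu+t\mu'$, and the eigenvalues in the definition of the neighbourhood are
$$(1-t)^2\mu+t(1-t)(\mu x_i'+s_i')+t^2\mu'.$$

In case (i), $\mu x_i'+s_i'\ge2\sqrt{\mu\mu'}\ge2\mu'$, so each eigenvalue is at least $\mu'=\mu/2$. In case (ii), $\mu'=0$, and (13) says that $\mu x_i'+s_i'\ge\mu/2$. Each eigenvalue is then at least $(1-t)\mu/2$.

For the last assertion, suppose that it fails along a sequence $\mu\to0$. Let $(\bar x,\bar s)$ be optimal and strictly complementary. At a central point, $\langle x-\bar x,s-\bar s\rangle=0$ gives
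$$\langle\bar x,x^{-1}\rangle+\langle\bar s,s^{-1}\rangle=r.$$
Hence $\bar x\preceq rx$ and $\bar s\preceq rs$. The central points with $\mu\le1$ are bounded, so a subsequence converges to an optimal point $(x',y',s')$ with $x'+s'\succ0$.

Far along this subsequence, $w^Txw\le2w^Tx'w$ for all $w$ in the range of $x'$. By the min–max principle, all nonzero eigenvalues of $x^{-1}x'$ are then at least $1/2$. The same holds for $s^{-1}s'$. These eigenvalues are the numbers $x_i'$ and $s_i'/\mu$ above, and for each $i$ exactly one of the two is nonzero. So (13) holds, a contradiction. □

A *squaring program* of length $N$ is a recurrence

$$\pi_t=\bar a_t+\sum_{j<t}\bar M_{tj}\pi_j^2\qquad(1\le t\le N),\tag{14}$$

in which $|\bar a_t|\le1$, $|\bar M_{tj}|\le2$, and all values satisfy $|\pi_t|\le1$.

**Lemma 5.6.** *Every squaring program of length $N\ge2$ gives a straight instance of Problem 4.1, of rank $r$ with $4\sqrt N\le r\le\sqrt N\,2^{\mathcal O(\sqrt{\log N})}$, that has the following property. Let $\omega$ be the power of two in $(1/(64r),1/(32r)]$, and let $\varepsilon=\omega^{4N+2}$. For suitable cells numbered $1,\dots,N$, every $\varepsilon$-solution satisfies*
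$$|\omega^{-2t}v_t(Z)-\pi_t^2|\le1/8\qquad(1\le t\le N).$$
*The rank and the cells depend only on $N$. The data are $a_t=\omega^t\bar a_t$ and $M_{tj}=\omega^{t-2j}\bar M_{tj}$ for $j<t$, and all other entries of $a$ and $M$ are zero.*

*Proof.* Let $k=2K$, and take $\Lambda\subseteq\{0,\dots,K-1\}$ from Theorem 2.2. At least $K|\Lambda|$ cells have $i-j\in\Lambda$. So we can choose $N$ such cells with $r=4k$ in the stated range.

Let $u_t=\omega^t\pi_t$ on the chosen cells, and let $u$ vanish elsewhere. By Lemma 4.1(ii), for each chosen cell $t$ the function $q_t$ equals $u_t^2$ on the whole subspace of arrays supported on the chosen cells. Thus (7) follows from (14). For the same reason, (8) says that $Y$ vanishes outside the chosen cells and that
$$Y_j=2\sum_{t>j}\omega^{2(t-j)}\bar M_{tj}\,\pi_t\,(1+Y_t).$$

This system is triangular. Downward induction on $j$ gives $|Y_j|\le8\omega^2/(1-\omega^2)\le16\omega^2$. Hence $\|Y\|\le16k\omega^2\le2\omega$. Also $\|a\|,\|u\|\le2\omega$. Since $2\omega\le1/100$ and $30\omega\le1/r$, Proposition 4.2 shows that the problem is straight.

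Let $Z$ be an $\varepsilon$-solution, and put $s=S(Z)+\varepsilon e\succeq0$. By (6),
$$\langle x^*,s\rangle=\operatorname{tr}Z-\operatorname{tr}Z^*+\varepsilon\operatorname{tr}x^*\le3r\varepsilon.$$
Proposition 4.1(ii), with $\kappa=1+\varepsilon$, gives
$$|v_t(Z)-u_t^2|\le\varepsilon+6r\varepsilon+\sqrt{6r\varepsilon}\le4\sqrt{r\varepsilon}\le\omega^{2N}/8.\qquad\square$$

### 5.2 Number of Steps in the Wide Neighbourhood

**Theorem 5.1.** *Let $r\ge12$ and $k=\lfloor r/4\rfloor-1$. Problem (11) has rank $r$ and data in $\{0,\pm1,1/16\}$. It is primal and dual strictly feasible, and it has a unique, strictly complementary solution. For all $\gamma\in(0,1)$, $\rho\ge1$ and $\varepsilon\in[0,1)$, every sequence of $\gamma$-steps from a point with $\mu\ge1$ to a point with $\mu\le\varepsilon$ has length at least*
$$\frac{\min\{\log\varepsilon^{-1},\ 2^{k^2}\}}{6\log(20r\rho/\gamma)}.$$

*Proof.* The properties of the problem are given by Lemma 5.2. After $T$ steps, Lemma 5.4 gives $\max\{\varepsilon,\delta^2\}\ge(\gamma/C)^{6T}$. By Lemma 5.1, $\log\delta^{-2}\ge2^{k^2}$. □

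By (1), the theorem applies to the algorithm of [17] with $\gamma=\tau_2$.

**Theorem 5.2.** *Let $\mathcal J$ be a product of algebras of real symmetric matrices, of total dimension $n$. Every strictly feasible, strictly complementary pair over $\mathcal J$ with data of size $\ell\ge1$ satisfies*
$$\mathrm{SLC}(\gamma)\le\ell\,2^{\mathcal O(n)}\qquad(0<\gamma\le1/2).$$

*Proof.* For $\mu>0$, consider the following statement: there are feasible points $(x,y,s)$ and $(x',y',s')$ such that $x\circ s=\mu e$, $\langle x',s'\rangle=0$, and (13) holds.

It contains five conditions of membership in $\mathcal K$. Express each by setting the element equal to the square of a new element of $\mathcal J$. Since $m\le n$, we obtain equations of degree at most $3$ in $\mu$ and $\mathcal O(n)$ further variables. Clear denominators and add the squares of these equations. The result is one equation of degree at most $6$, with coefficients of $\mathcal O(\ell+\log n)$ bits.

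By Lemma 5.5, the statement holds for all small $\mu>0$. By Theorem 2.1, it therefore holds on $(0,2^{-H-1})$ for an integer $H=\ell\,2^{\mathcal O(n)}$. Join the central points with gaps $1,1/2,\dots,2^{-H-2}$, and join the last of them to an optimal point satisfying (13). By Lemma 5.5, these $H+3$ segments lie in $\mathcal N_\infty^-(1/2)$. □

Taking $\rho=1$ and $\varepsilon=0$ in Theorem 5.1, we obtain the order of the worst case.

**Corollary 5.1.** *Fix $0<\gamma\le1/2$ and $\ell\ge4$. Over strictly feasible, strictly complementary SDPs of rank $r$ with data of size $\ell$, the largest value of $\mathrm{SLC}(\gamma)$ is $2^{\Theta(r^2)}$. By (1), the same holds for paths in $\mathcal N(\tau_1,\tau_2,\eta)$ with fixed $0<\tau_2<\tau_1\le1/2$.*

### 5.3 Size of Feasible Solutions

An infeasible IPM such as that of [17] needs a starting point whose scale is comparable to, or larger than, that of a solution. The next theorem determines how large the solutions of a semidefinite system can be forced to be.

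**Theorem 5.3.** *For every $k\ge2$ there is a strictly feasible linear matrix inequality of order $8k+2$ in $8k^2+2k+1$ variables, with integer coefficients of absolute value at most $32$, such that every solution has a coordinate at least $2^{2^{k^2}}$. Conversely, every feasible linear matrix inequality of order $r$ with data of size $\ell\ge1$ has a solution of norm at most $2^{\ell\,2^{\mathcal O(r^2)}}$.*

*Proof.* Take Problem 4.1 with the data (10). Split the primal matrix into blocks $x_{11},x_{12},x_{22}$ of order $2k$. Equation (6) reads
$$\langle x_{11},Z\rangle=\operatorname{tr}Z-2\langle x_{12},U(Mv(Z))\rangle.$$
It expresses $x_{11}$ as an affine function of $x_{12}$, with coefficients in $\{0,\pm1\}$. With this substitution, the gap
$$g=\langle x,S(Z)\rangle=\operatorname{tr}Z+\operatorname{tr}x_{22}+2\langle x_{12},U(a)\rangle$$
is linear. In the variables $Z,x_{12},x_{22}$ and $w$, consider

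$$S(Z)\succeq0,\qquad x\succeq0,\qquad\begin{pmatrix}v_N(Z)-2g&1\\1&w\end{pmatrix}\succeq0.\tag{15}$$

After multiplication by $16$, this system has the stated size and coefficients. On the segment from $(e,S(I))$ to the optimal pair, $v_N(Z)-2g$ tends to $\delta>0$. So (15) is strictly feasible.

Take any solution of (15), and put $u'=a+Mv(Z)$, $U'=U(u')$ and $R=Z-U'U'^T\succeq0$. Then
$$BS(Z)B^T=R+(U'-U)(U'-U)^T.$$
Since $\langle x^*,S(Z)\rangle=g-\langle x,s^*\rangle\le g$, Proposition 4.1(ii) gives $\operatorname{tr}R+2\|u'-u\|^2\le2g$. By Lemma 4.1(i),
$$v_N(Z)=v_N(R)+(u_N')^2\le\operatorname{tr}R+2\|u'-u\|^2+2u_N^2\le2g+2\delta.$$
Hence $w\ge1/(2\delta)\ge2^{2^{k^2}}$.

The converse is the standard argument. Set redundant variables to zero, so that at most $r(r+1)/2$ remain. Apply Theorem 2.1 to the sum of squares of the equations $c-A^*y=X^2$ and $\|y\|^2+w^2=t$, where $X\in\mathcal S^r$ and $w\in\mathbb R$. They are solvable for all large $t$, and hence for all $t>2^{H+1}$. □

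### 5.4 Complexity for Straight Problems

For LP, the number of segments needed in the small neighbourhood predicts the iteration count of a suitable IPM up to a constant factor [11]. We now show that in SDP a single segment can conceal a computation whose length is almost the dimension.

The *greedy independent set* of a graph on the vertices $1,\dots,V$ contains a vertex exactly when it contains none of its earlier neighbours. Computing it is P-complete [8]. Indeed, this rule evaluates a circuit of NOR gates in topological order, so a Boolean circuit with $V$ gates reduces to a graph with $\mathcal O(V)$ vertices.

**Theorem 5.4.** *From a graph on $V$ vertices one can compute, in logarithmic space, a straight SDP of rank $r=V^{1/2+o(1)}$ and an accuracy $\varepsilon$ with $L=\log\varepsilon^{-1}=\mathcal O(V\log^2V)$ and $L=\mathcal O(r^2\log r)$. The data have size $\mathcal O(L)$, and the greedy independent set can be read from any $\varepsilon$-solution by $V$ comparisons.*

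*Consequently, finding $\varepsilon$-solutions of straight SDPs is P-hard. Suppose further that, for data of size $\mathcal O(L)$, they can be found by Boolean circuits of polynomial size and depth $\mathcal O(r^\varphi L^\psi)$, where $\varphi,\psi\ge0$ and $\varphi+2\psi<2$. Then there is $\vartheta<1$ such that greedy independent sets on $V$ vertices, and the values of all Boolean circuits with $V$ gates, can be computed in polynomial size and depth $\mathcal O(V^\vartheta)$.*

*Proof.* Add isolated vertices so that $V$ is a power of two, and let $h=2\log V+4$. Define
$$z_i=\Big(1-\frac1V\sum_{j<i,\ j\sim i}z_j\Big)^{2^h}\qquad(1\le i\le V),$$
where $j\sim i$ denotes adjacency. Each $z_i$ takes $h$ squarings, and all intermediate values lie in $[0,1]$. This is a squaring program of length $N=Vh$, and each $z_i$ is one of its squares $\pi_t^2$.

We claim that $z_i\ge3/4$ if $i$ is in the greedy set, and that $z_i\le2^{-h-2}$ otherwise. We use induction on $i$. If $i$ is in the set, none of its earlier neighbours is, so
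$$z_i\ge(1-2^{-h-2})^{2^h}\ge3/4.$$
Otherwise some earlier neighbour has $z_j\ge3/4$, so
$$z_i\le\exp\Big(-\frac{3\cdot2^h}{4V}\Big)=\exp(-12V)\le\frac1{64V^2}=2^{-h-2}.$$

Apply Lemma 5.6. An $\varepsilon$-solution gives every $z_i$ within $1/8$, and comparison with $1/2$ gives the set. Each nonzero coefficient is a signed power of two, whose position and exponent are computable in logarithmic space. We have $L=\mathcal O(N\log r)$ and $N\le r^2/16$, which gives both bounds on $L$.

The reduction and the comparisons have polynomial size and polylogarithmic depth. Composing them with the assumed circuits gives depth $V^{\varphi/2+\psi+o(1)}$, and $\varphi/2+\psi<1$. □

The theorem limits the iteration count of every method whose iterations have polynomial size and polylogarithmic depth on numbers of polynomial length. Solving linear systems is such an operation [10]. The method need not follow any neighbourhood. The speed-up in the conclusion would, for example, break the sequentiality assumption behind the time-lock puzzles of [25].

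A weaker bound holds with no hypothesis. A *parallel arithmetic algorithm of width $P$* starts from the real data and arbitrary constants. In each round it forms at most $P$ sums, differences, products or quotients of available numbers, and learns their signs. Its choice of operations and of output may depend on all signs learned so far. The counting argument below is a one-parameter form of Mulmuley's [21].

**Theorem 5.5.** *For $N\ge2$, let $r$ and $\varepsilon$ be as in Lemma 5.6. If a parallel arithmetic algorithm of width $P$ finds an $\varepsilon$-solution of every straight SDP of rank $r$ in $T$ rounds, then*
$$(T+1)(T+4+\log P)\ge N=r^{2-o(1)}.$$
*In particular, $T\ge r^{1-o(1)}$ when $P\le2^r$.*

*Proof.* Apply Lemma 5.6 to the program $\pi_1=w$, $\pi_{t+1}=2\pi_t^2-1$, where $w\in[-1,1]$. The data are affine in $w$, and $\pi_N$ is the Chebyshev polynomial of degree $2^{N-1}$. So there are $2^N+1$ increasing test values of $w$ at which $\pi_N^2$ is alternately $1$ and $0$. Add one round that compares $v_N(Z)$ with $\omega^{2N}/2$. Adjacent test values then produce different sign histories.

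Call a maximal set of consecutive test values with the same history a *run*. Fix a run before round $j$. On it, each number formed in round $j$ is a rational function of $w$ whose numerator and denominator have degree at most $2^j$. The nonzero polynomials among these have at most $P2^{j+1}$ roots in total. The run therefore splits into at most $P2^{j+3}$ runs.

At the end, every run is a single point. Thus $\prod_{j=1}^{T+1}P2^{j+3}\ge2^N$, and taking logarithms proves the claim. □

## 6 Conclusions

A semidefinite constraint of order $r$ can carry out $\Omega(r^2)$ successive squarings, and any squaring program of length $r^{2-o(1)}$. This is consistent with the bound $\mathcal O(\sqrt r\log\varepsilon^{-1})$. The rank controls the cost of one digit, while the dimension controls how many digits may pass before strict complementarity helps.

Table 1 compares the results with earlier constructions. The earlier entry in the first row is for LP with coefficients of exponential bit length. The last row assumes that Boolean circuits admit no polynomial parallel speed-up.

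**Table 1.** Summary of Bounds for SDP of Rank $r$

| Quantity | Earlier constructions | This paper |
|---|---|---|
| Worst-case segments to the optimum, under strict complementarity | $2^{\Omega(r)}$ [2] | $2^{\Theta(r^2)}$ for data of bounded size |
| Worst-case log-norm of the smallest solution, data of bounded size | $2^{\Omega(r)}$ [24] | $2^{\Theta(r^2)}$ |
| Parallel time $r^\varphi(\log\varepsilon^{-1})^\psi$ with polynomial work | $\varphi+\psi\ge1$, from the reduction in [12] | $\varphi+2\psi\ge2$ |

We have not proved upper bounds matching Theorems 5.4 and 5.5. The construction also needs one matrix block of large rank, so it gives no new bound for products of second-order cones.
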